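\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{The order of the largest relative residual tolerance for the damped
inexact Newton method on self-concordant functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the inexact Newton method for minimizing a self-concordant function
from a point whose Newton decrement is at most $b<1$. Residuals are measured in
the norm given by the \emph{initial} Hessian, and the step is the usual damped
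step multiplied by $\eta\in(0,1]$. We prove that the largest fixed relative
residual tolerance that guarantees convergence equals, up to absolute constants,
\[
 \min\left\{\frac{1-b}{\eta},\ \frac{1}{\log(e/(1-b))}\right\}.
\]
Two explicit functions of two variables show that neither term can be improved.
For $\eta=1$ the tolerance has order $1-b$, while $Q$-linear convergence in the
initial norm requires a tolerance of order $(1-b)^2$.
\end{abstract}

\section*{Introduction}

Newton's method is the basic tool for solving
\[
 g'(x)=0,
\]
where $g$ is a self-concordant function on an open convex set $C\subseteq\R^n$.
In large problems the Newton systems are solved iteratively. If the Hessian at
the starting point $x_0$ has been factored, it provides both a preconditioner and
a cheap affine invariant norm for the residuals. One would then like to fix the
relative residual tolerance $\theta$ in advance, knowing only a bound $b$ on the
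Newton decrement at $x_0$.

Ferreira and Svaiter \cite[Theorem 6.2]{FS} showed that this is possible. They
proved that the inexact Newton method with full steps converges if
\begin{equation}\label{eq:FS}
 b<3-2\sqrt2,\qquad \theta\le\frac{1-2\sqrt b-b}{1+2\sqrt b+b},
\end{equation}
and that it converges $Q$-linearly under a second, smaller bound on $\theta$.
Their proof applies a general Kantorovich-type theorem to the majorant function
$t/(1-t)-2t+b$, which has no zero in $[0,1)$ when $b>3-2\sqrt2$. Other semi-local
criteria for general operators are given in \cite{AHM,Guo,ShenLi}. However, a
self-concordant function has a minimizer whenever $b<1$, see \cite{NN}, and the
function $-\log t$ shows that this range cannot be enlarged. This raises the
question of how large a fixed tolerance can be over the whole range $b<1$. Some
damping is needed there, because full Newton steps can cycle even without errors
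(Remark~\ref{rm:cycle}).

The analyses of damped and inexact steps that we know do not answer this
question. The worst-case results of Hildebrand \cite{Hil} and Rubbens et al.\
\cite{RBHG} concern exact Newton directions. In \cite{dKGT,LAV} errors are
measured in the norm of the current Hessian, which is the matrix one wishes not
to invert. The closest result is due to Zhang and Xiao \cite[Theorem 1]{ZX}. They
study our iteration with $\eta=1$ and a fixed residual norm, and allow the
tolerance $1/(20\sqrt{\chi})$, where $\chi$ is the ratio of global upper and lower
bounds on the Hessian in that norm. No such bounds follow from a condition at
$x_0$. Even at the minimizer, the classical estimates bound the condition number
relative to $g''(x_0)$ only by $(1-b)^{-4}$, which suggests a tolerance of order
$(1-b)^2$.

We determine the order of the largest tolerance, uniformly in $b$, in the step
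factor $\eta$ and in the dimension. There are two obstructions. First, the
linearization error of the steps can sustain a residual of size $\eta$ in one
direction. The tolerance lets the solver move a fraction $\theta$ of it to another
direction, in which only a residual of size $1-b$ is harmless. Second, however
short the steps are, the solver can rotate the gradient along a spiral. This gives
the logarithmic term. To show that nothing else can go wrong, we use the idea of
an invariant region from \cite{FS}. Our region is not built from a majorant
function. It surrounds the classical Newton path $g'(z)=\tau g'(x_0)$,
$0\le\tau\le1$ (see \cite{Deu}), and is the sublevel set of a potential function.

Section~\ref{sec:def} collects facts on self-concordant functions, and the main
results are stated in Section~\ref{sec:main}. Hessians and function values along
the Newton path are estimated in Section~\ref{sec:basic}. The invariant region is
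constructed in Section~\ref{sec:iter}, and convergence is proved in
Section~\ref{sec:conv}. Section~\ref{sec:ex} contains the examples and completes
the proofs of the main results.

\section{Definitions and auxiliary results}\label{sec:def}

Throughout, a \emph{self-concordant function} is a $C^3$ function $g$ on an open
convex set $C\subseteq\R^n$ which has positive definite Hessian, tends to
$+\infty$ at every boundary point of $C$, and satisfies
\[
 |g'''(x)[v,v,v]|\le 2\norm{v}_x^3,\qquad\text{where }\
 \norm{v}_x:=\ip{g''(x)v}{v}^{1/2}.
\]
The dual norm, the Newton decrement and the linearization error of $g$ are
\begin{gather*}
 \norm{p}_x^*:=\norm{g''(x)^{-1}p}_x,\qquad \lambda(x):=\norm{g'(x)}^*_x,\\
 D(y,x):=g(y)-g(x)-\ip{g'(x)}{y-x}.
\end{gather*}
Let $\omega(t):=t-\log(1+t)$ and $\omega_*(t):=-t-\log(1-t)$.

\begin{proposition}\label{pr:std}
Let $g$ be self-concordant on $C$ and $x\in C$.
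\begin{enumerate}
\item If $\rho=\norm{y-x}_x<1$, then $y\in C$, $D(y,x)\le\omega_*(\rho)$,
\[
 (1-\rho)\norm{w}_x\le\norm{w}_y\le\frac{\norm{w}_x}{1-\rho}\quad\text{for all }w,
\]
and $\norm{g'(y)-g'(x)-g''(x)(y-x)}_x^*\le\rho^2/(1-\rho)$.
\item $D(y,x)\ge\omega(\norm{y-x}_x)$ for all $y\in C$.
\item If $\lambda(x)<1$, then $g$ has compact sublevel sets and a unique minimizer
$x_*$, and $g(x)-g(x_*)\le\omega_*(\lambda(x))$.
\item The Legendre transform of $g$ is self-concordant on the open convex set
$g'(C)$, and its Hessian at $g'(x)$ is $g''(x)^{-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite[Chapter 2]{NN} or \cite[Sections 5.1 and 5.2]{Nes}.
\end{proof}

For distinct $x,y\in C$, the definition of self-concordance gives
\begin{equation}\label{eq:s}
 |s'|\le1,\qquad D(y,x)=\int_0^1\frac{1-t}{s(t)^2}\,dt,\qquad\text{where }\
 s(t):=\frac{1}{\norm{y-x}_{x+t(y-x)}}.
\end{equation}
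Let $L(x,y):=\int_0^1dt/s(t)$, and $L(x,x):=0$. Note that $L(x,y)=L(y,x)$.

\begin{proposition}\label{pr:len}
For all $x,y\in C$ and $p\in\R^n$,
\begin{gather}
 \norm{p}^*_y\le e^{L(x,y)}\norm{p}^*_x,\qquad
 \log(1+\norm{y-x}_x)\le L(x,y)\le D(y,x)+1,\label{eq:len}\\
 \norm{g'(y)-g'(x)}_y^*\le 1.1\,\bigl(D(y,x)+1.5\bigr).\label{eq:grad}
\end{gather}
\end{proposition}
\begin{proof}
The first inequality follows by applying item 1 of Proposition~\ref{pr:std} to
finer and finer subdivisions of the segment. The second follows from
$s(t)\le s(0)+t$. For the third, put $\ell(t)=\int_0^ts^{-1}$ and
$q(t)=s(t)\int_0^ts^{-2}$. Then $q(0)=0$ and $q'=(1+s'q)/s\ge(1-q)\ell'$, so
$q\ge1-e^{-\ell}$. Therefore
\[
 D(y,x)=\int_0^1q\,\ell'\,dt\ge\int_0^1(1-e^{-\ell})\,\ell'\,dt\ge L(x,y)-1.
\]
Finally, for $\norm v_y=1$ and $t=10/11$,
\[
 0\le D(y-tv,x)\le D(y,x)-t\ip{g'(y)-g'(x)}{v}+\omega_*(t).
\]
Since $\omega_*(10/11)<1.5$, this gives \eqref{eq:grad}.
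\end{proof}

\section{The damped inexact Newton method with relative error}\label{sec:main}

Let $g$ be self-concordant on $C$, $x_0\in C$, $0\le\theta<1$ and $0<\eta\le1$. We
write $|p|:=\norm{p}^*_{x_0}$ for the residual norm used in
\cite[Theorem 6.2]{FS}. The method is: for $k=0,1,\dots$, take any $S_k$ such that
\begin{equation}\label{eq:res}
 |g'(x_k)+g''(x_k)S_k|\le\theta\,|g'(x_k)|,
\end{equation}
and set
\begin{equation}\label{eq:step}
 x_{k+1}=x_k+\alpha_kS_k,\qquad \alpha_k=\frac{\eta}{1+\norm{S_k}_{x_k}}.
\end{equation}
For $\eta=1$ this is the damping rule of \cite{NN}. Since
$\norm{\alpha_kS_k}_{x_k}<1$, the iterates always remain in $C$.

\begin{definition}
For $0\le b<1$ and $0<\eta\le1$, let $\Theta(b,\eta)$ be the supremum of the
$\theta\in[0,1)$ with the following property. In every dimension, for every
self-concordant $g$ and every $x_0$ with $\lambda(x_0)\le b$, each sequence
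satisfying \eqref{eq:res} and \eqref{eq:step} converges to the minimizer $x_*$
of $g$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
There are absolute constants $c,c'>0$ such that the following holds. Let
$0\le b<1$, $0<\eta\le1$ and
\[
 \vartheta:=\min\left\{\frac{1-b}{\eta},\ \frac1{\log(e/(1-b))}\right\}.
\]
\begin{itemize}
\item[i)] If $g$ is self-concordant, $\lambda(x_0)\le b$ and
$0\le\theta\le c\,\vartheta$, then every sequence satisfying \eqref{eq:res} and
\eqref{eq:step} converges to $x_*$. Moreover, for $0<\varepsilon<1$,
\[
 g(x_k)-g(x_*)\le\varepsilon\qquad\text{for all }\
 k\ge\frac{c'}{\eta}\,\log\frac{e}{(1-b)\varepsilon}.
\]
\item[ii)] If $10^5\vartheta\le\theta<1$, then there are a self-concordant
function of two variables, a point $x_0$ with $\lambda(x_0)\le b$, and a sequence
satisfying \eqref{eq:res} and \eqref{eq:step} that stays outside a neighborhood
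of $x_*$.
\end{itemize}
In particular, $c\,\vartheta\le\Theta(b,\eta)\le10^5\vartheta$.
\end{theorem}

The second result shows that a separate bound for $Q$-linear convergence, such as
the one imposed in \cite{FS}, cannot be avoided when $b$ is close to $1$.

\begin{theorem}\label{th:Q}
Let $\eta=1$, $0<b<1$ and $0<\theta<1$. Suppose that $g$ is self-concordant,
$\lambda(x_0)\le b$, and $\{x_k\}$ satisfies \eqref{eq:res} and \eqref{eq:step}
and converges to $x_*$, with $x_k\ne x_*$ for all $k$. Then
\[
 Q:=\limsup_{k\to\infty}\frac{\norm{x_{k+1}-x_*}_{x_0}}{\norm{x_k-x_*}_{x_0}}
 \le\frac{100\,\theta}{(1-b)^2}.
\]
In dimension two there are such $g$, $x_0$ and $\{x_k\}$ with
$Q\ge\theta/(1-b)^2$.
\end{theorem}

\begin{remark}
For $\eta=1$, the largest tolerance that guarantees convergence has order $1-b$,
and the largest that also guarantees $Q<1$ has order $(1-b)^2$. Shortening the
steps increases the first of these in proportion to $1/\eta$, until $\eta$ has
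order $(1-b)\log(e/(1-b))$. Still shorter steps gain at most a constant factor.

Only the orders are sharp. Our constant $c$ is very small, so \eqref{eq:FS}
remains numerically better for $b<3-2\sqrt2$, except very near that endpoint. We
do not determine the largest tolerance for full steps.
\end{remark}

In the rest of the paper $\delta:=1-b$.

\section{Basic results}\label{sec:basic}

The lower bound on $\norm w_y$ in item 1 of Proposition~\ref{pr:std} degenerates
as $\rho\to1$, and using it would cost a factor $\delta$ in the tolerance. The
following auxiliary estimate replaces it. Its proof compares the function $s$ in
\eqref{eq:s} with its extremal Lipschitz envelopes, a device that also underlies
the univariate interpolation conditions of \cite{RBHG}.

\begin{lemma}\label{lm:hess}
If $g$ is self-concordant and $\norm{y-x}_x<1$, then $\norm w_x\le10\norm w_y$
for all $w$.
\end{lemma}
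\begin{proof}
First let $x,y$ be any distinct points of $C$, and put $a=\norm{y-x}_x$ and
$d=\norm{y-x}_y$. By \eqref{eq:s}, $s(t)\le\min\{1/a+t,\,1/d+1-t\}$. The two lines
cross at some $t\in[0,1]$, at the height $h=(1+1/a+1/d)/2$. Integration gives
\begin{equation}\label{eq:low}
 D(y,x)\ge a+\log\frac da-\frac{1+1/a-1/d}{h}\ge a-\log a+\log d-2.
\end{equation}

Now assume $a<1$. If $d<1/2$, item 1 of Proposition~\ref{pr:std}, applied at $y$,
gives $\norm w_x\le2\norm w_y$. So let $d\ge1/2$. Since
$s(1-t)\ge\max\{t,\,1/d-t\}$,
\begin{equation}\label{eq:up}
 D(y,x)\le\int_0^{1/(2d)}\frac{t\,dt}{(1/d-t)^2}+\int_{1/(2d)}^1\frac{dt}t
 =1+\log d.
\end{equation}
Put $v=y-x$, and take $w$ with $\ip{g''(y)v}{w}=0$ and $\norm w_y=3/4$. Then
$y\pm w\in C$ and $\norm{v\pm w}_{y\pm w}\ge\norm{v\pm w}_y/4\ge d/4$. In the
identity
\[
 D(y+w,x)+D(y-w,x)=2D(y,x)+D(y+w,y)+D(y-w,y),
\]
bound the left side from below by \eqref{eq:low}. Bound the right side from above
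by \eqref{eq:up} and $D(y\pm w,y)\le\omega_*(3/4)$. By convexity of
$a\mapsto a-\log a$, the number $\bar a=(\norm{v+w}_x+\norm{v-w}_x)/2$ satisfies
\[
 \bar a-\log\bar a\le3+\log4+\omega_*(3/4)<5.03<7-\log7.
\]
Hence $\norm w_x\le\bar a<7=(28/3)\norm w_y$. Also $\norm v_x<1\le2\norm v_y$.
Decompose an arbitrary vector along $v$ and its $g''(y)$-orthogonal complement.
The result follows because $2^2+(28/3)^2<100$.
\end{proof}

\begin{corollary}\label{cr:dual}
If $z\in C$ and $\rho=|g'(z)-g'(x_0)|<1$, then
\[
 \frac{|p|}{10}\le\norm p_z^*\le\frac{|p|}{1-\rho}\qquad\text{for all }p.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lm:hess} and item 1 of Proposition~\ref{pr:std} to the Legendre
transform of $g$, at the points $g'(x_0)$ and $g'(z)$.
\end{proof}

Until the end of Section~\ref{sec:conv} we assume that $\lambda(x_0)\le b<1$ and
$p_0:=g'(x_0)\ne0$. If $p_0=0$, then $x_k=x_*$ for all $k$ and there is nothing to
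prove. Define
\[
 u(x):=\ip{p_0}{x_0-x},\qquad u_*:=u(x_*).
\]
By convexity, $u_*\ge g(x_0)-g(x_*)>0$. For $t\in[0,u_*]$ the hyperplane $\{u=t\}$
meets $C$. Let $z(t)$ be the minimizer of $g$ on it, so that $z(0)=x_0$ and
$z(u_*)=x_*$.

\begin{lemma}\label{lm:path}
Let $t\in[0,u_*]$ and $z=z(t)$. Then $g'(z)=\tau p_0$ for some $\tau\in[0,1]$, and
\begin{gather}
 \frac{|p|}{10}\le\norm p_z^*\le\frac{|p|}{\delta}\quad\text{for all }p,
 \qquad\lambda(z)\le1,\label{eq:pathH}\\
 \log(1+t)-1\le g(x_0)-g(z)\le\log(1+t).\label{eq:pathg}
\end{gather}
\end{lemma}
\begin{proof}
Optimality gives $g'(z)=\tau p_0$, with $\tau=1$ for $t=0$ and $\tau=0$ for
$t=u_*$. For the other values of $t$, the inclusion $\tau\in[0,1]$ follows from
\[
 0\le\ip{g'(z)-p_0}{z-x_0}=(1-\tau)t,\qquad 0\le\ip{g'(z)}{z-x_*}=\tau(u_*-t).
\]
Since $|g'(z)-p_0|\le(1-\tau)b$, Corollary~\ref{cr:dual} gives the bounds on
$\norm p_z^*$, and also $\lambda(z)\le\tau b/(1-b+\tau b)\le1$.

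Note that $t\le\norm{z-x_0}_{x_0}$. Hence
$g(x_0)-g(z)=t-D(z,x_0)\le t-\omega(t)=\log(1+t)$. On the other hand, by
\eqref{eq:len},
\[
 g(x_0)-g(z)=D(x_0,z)+\tau t\ge L(x_0,z)-1\ge\log(1+t)-1.\qedhere
\]
\end{proof}

\section{The damped inexact Newton iteration}\label{sec:iter}

In this section we study one iteration. For $x\in C$ and $S\in\R^n$ put
\begin{equation}\label{eq:one}
\begin{gathered}
 r=g'(x)+g''(x)S,\qquad \epsilon=\norm r_x^*,\qquad \sigma=\norm S_x,\\
 \alpha=\frac{\eta}{1+\sigma},\qquad x_+=x+\alpha S.
\end{gathered}
\end{equation}
Then $\lambda(x)$ and $\sigma$ differ by at most $\epsilon$. The first estimate
below is the usual descent inequality for damped steps, compare \cite{NN,ZX}.

\begin{lemma}\label{lm:one}
With the notation \eqref{eq:one},
\begin{gather}
 g(x_+)-g(x)\le\alpha\,\bigl[\epsilon\sigma-(1+\sigma)\omega(\sigma)\bigr],
 \label{eq:desc}\\
 \norm{g'(x_+)-(1-\alpha)g'(x)-\alpha r}_x^*\le\alpha\eta\sigma^2.\label{eq:lin}
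\end{gather}
Moreover, $(1+\sigma)\omega(\sigma)\ge\sigma^2/2$, and
$(1+\sigma)\omega(\sigma)\ge0.6\,\sigma^2$ if $\sigma\ge0.9$.
\end{lemma}
\begin{proof}
We have $\ip{g'(x)}{S}\le\epsilon\sigma-\sigma^2$. By convexity of $\omega_*$,
\[
 D(x_+,x)\le\omega_*(\alpha\sigma)\le\eta\,\omega_*\Bigl(\frac{\sigma}{1+\sigma}\Bigr)
 =\alpha\bigl[(1+\sigma)\log(1+\sigma)-\sigma\bigr].
\]
These two inequalities give \eqref{eq:desc}. By item 1 of
Proposition~\ref{pr:std}, the left side of \eqref{eq:lin} is at most
$\alpha^2\sigma^2/(1-\alpha\sigma)$. Since $1-\alpha\sigma\ge1/(1+\sigma)$,
\eqref{eq:lin} follows. Finally,
\[
 \frac{(1+\sigma)\omega(\sigma)}{\sigma^2}=\int_0^1\frac{t(1+\sigma)}{1+t\sigma}\,dt.
\]
The integral increases with $\sigma$, equals $1/2$ at $0$, and exceeds $0.6$ at
$0.9$.
\end{proof}

Let $\bar u(x)$ be the point of $[0,u_*]$ nearest to $u(x)$. Define
\[
 \psi(x):=g(x)-g\bigl(z(\bar u(x))\bigr),\qquad
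 P(x):=g(x)-g(x_0)+\log\Bigl(1+\frac{\bar u(x)}{100}\Bigr),
\]
and
\[
 K:=\{x\in C\;:\;P(x)\le6\}.
\]
Thus $\psi$ is the height of $x$ above the Newton path, and $P$ is an explicit
substitute for it. Indeed, \eqref{eq:pathg} gives
\begin{equation}\label{eq:Ppsi}
 \psi(x)-\log100\le P(x)\le\psi(x)+1.
\end{equation}
Note that $x_0\in K$.

\begin{lemma}\label{lm:K}
Let $M:=10e^{12}$. For all $x\in K$ and $p\in\R^n$,
\[
 \frac{|p|}{M}\le\norm p_x^*\le\frac{M|p|}{\delta},\qquad\lambda(x)\le M-2.
\]
\end{lemma}
\begin{proof}
Let $z=z(\bar u(x))$ and $g'(z)=\tau p_0$. Since $\tau=0$ whenever
$u(x)>\bar u(x)$,
\[
 D(x,z)=\psi(x)+\tau\bigl(u(x)-\bar u(x)\bigr)\le\psi(x)\le6+\log100<11.
\]
By \eqref{eq:len}, the dual norms at $x$ and $z$ differ by a factor of at most
$e^{12}$. Now \eqref{eq:pathH} gives the bounds on $\norm p_x^*$. Using also
\eqref{eq:grad},
\[
 \lambda(x)\le\norm{g'(x)-g'(z)}_x^*+e^{12}\lambda(z)\le14+e^{12}\le M-2.\qedhere
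\]
\end{proof}

The next proposition is the main step of the proof. It rests on the fact that,
high above the path, the component of $S$ parallel to the hyperplanes $\{u=t\}$
has local norm at least $0.98$. The resulting decrease of $g$ outweighs the growth
of the logarithm in $P$.

\begin{proposition}\label{pr:inv}
With the notation \eqref{eq:one}, if $x\in K$ and $\epsilon\le1/100$, then
$x_+\in K$.
\end{proposition}
\begin{proof}
Write $u=u(x)$ and $\bar u=\bar u(x)$. Split $S=S'+S''$, where $\ip{p_0}{S'}=0$ and
$S''$ is $g''(x)$-orthogonal to the subspace $\{h:\ip{p_0}{h}=0\}$. Put
$\mu=\norm{S'}_x$ and $\nu=\norm{S''}_x$, so that $\sigma^2=\mu^2+\nu^2$. Let
$\gamma=1.1$ if $u\in[0,u_*]$, and $\gamma=0.1$ otherwise. We claim that
\begin{equation}\label{eq:drift}
 P(x_+)-P(x)\le\alpha\Bigl[\epsilon\sigma-(1+\sigma)\omega(\sigma)
 +\frac{\sigma^2}{100}+\gamma\nu\Bigr].
\end{equation}
If $u>u_*$, then $\bar u(x_+)\le\bar u$, and \eqref{eq:drift} follows from
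\eqref{eq:desc}. If $u\le u_*$, then $D(x,x_0)=g(x)-g(x_0)+u\le6+\bar u$. So, by
\eqref{eq:grad},
\[
 \norm{p_0}_x^*\le\lambda(x)+1.1\,(7.5+\bar u)\le\sigma+9+1.1\,\bar u.
\]
As $\bar u(x_+)-\bar u\le\alpha\nu\norm{p_0}_x^*$, the logarithm in $P$ increases
by at most
\[
 \alpha\nu\,\frac{\sigma+9+1.1\,\bar u}{100+\bar u}
 \le\alpha\Bigl[\frac{\sigma^2}{100}+\gamma\nu\Bigr].
\]
Here we used that $\bar u=0$ when $u<0$. Together with \eqref{eq:desc}, this proves
\eqref{eq:drift}.

Suppose that $\psi(x)<4$. Then $P(x)<5$ by \eqref{eq:Ppsi}. The bracket in
\eqref{eq:drift} is at most $1.11\,\sigma-0.49\,\sigma^2<1$, and $\alpha\le1$.
Hence $x_+\in K$.

Suppose now that $\psi(x)\ge4$. Since $g(x)-g(x_*)\ge4>\omega_*(0.99)$, item 3 of
Proposition~\ref{pr:std} gives $\lambda(x)>0.99$. Thus $\sigma\ge0.98$, and the
bracket in \eqref{eq:drift} is at most
\begin{equation}\label{eq:br}
 \Bigl(\frac1{98}-0.6+\frac1{100}\Bigr)\sigma^2+\gamma\nu
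 \le-0.57\,\sigma^2+\gamma\nu.
\end{equation}
If $u\notin[0,u_*]$, this is negative because $\gamma\nu\le0.1\,\sigma$. If
$u\in[0,u_*]$, then $\psi(x)$ is the optimality gap of the restriction of $g$ to
the hyperplane through $x$ on which $u$ is constant. This restriction is
self-concordant, so its Newton decrement at $x$ also exceeds $0.99$. Hence there is
$h$ with $\ip{p_0}{h}=0$, $\norm h_x=1$ and
\[
 0.99<\ip{g'(x)}{h}=\ip rh-\ip{g''(x)S'}{h}\le\epsilon+\mu.
\]
Therefore $\sigma^2\ge2\mu\nu\ge1.96\,\nu$. Since $0.57\cdot1.96>1.1$, the right
side of \eqref{eq:br} is nonpositive. In both cases $P(x_+)\le P(x)\le6$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Set $c:=10^{-4}M^{-4}$ and assume that $\theta\le c\,\vartheta$, that is,
\begin{equation}\label{eq:small}
 \frac{\theta\eta}{\delta}\le c,\qquad\theta\log\frac e\delta\le c.
\end{equation}
In particular $\theta\le c$. Let $\{x_k\}$ satisfy \eqref{eq:res} and
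\eqref{eq:step}. Write $p_k=g'(x_k)$, let $r_k,\epsilon_k,\sigma_k$ be the
quantities \eqref{eq:one} at step $k$, and define
\[
 T_k:=\sum_{j<k}\alpha_j,\qquad\tau_k:=\prod_{j<k}(1-\alpha_j),\qquad
 \pi_k:=\prod_{j<k}\bigl(1-(1-\theta)\alpha_j\bigr)\le e^{-T_k/2}.
\]
The test \eqref{eq:res} bounds the error in the initial norm, whereas
Proposition~\ref{pr:inv} needs a bound in the current norm. The next proposition
connects the two.

\begin{proposition}\label{pr:ind}
For $k=0,1,\dots$,
\[
 x_k\in K,\qquad\epsilon_k\le\frac1{100},\qquad
 \alpha_k\ge\frac\eta M,\qquad|p_k|\le\pi_k+2M^3\eta.
\]
\end{proposition}
\begin{proof}
Assume that $x_j\in K$ for $j\le k$ and $\epsilon_j\le1/100$ for $j<k$, which is
true for $k=0$. For $j<k$, Lemma~\ref{lm:K} gives $1+\sigma_j\le M$. The same lemma
and \eqref{eq:lin} give
\begin{equation}\label{eq:rec}
 |p_{j+1}-(1-\alpha_j)p_j|\le\alpha_j\bigl(\theta|p_j|+M\eta\sigma_j^2\bigr).
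\end{equation}
Put $m_j=\tau_j+|p_j-\tau_jp_0|$. Then $|p_j|\le m_j$, $m_0=1$ and
\[
 m_{j+1}\le\bigl(1-(1-\theta)\alpha_j\bigr)m_j+\alpha_jM^3\eta,\qquad j<k.
\]
Since $\theta\le1/2$, it follows that
\begin{equation}\label{eq:m}
 |p_k|\le m_k\le\pi_k+2M^3\eta.
\end{equation}

We now bound $\epsilon_k$. If $\pi_k\le32M^3\eta$, then Lemma~\ref{lm:K},
\eqref{eq:m} and \eqref{eq:small} give
\[
 \epsilon_k\le\frac{M\theta m_k}{\delta}\le34M^4c<\frac1{100}.
\]
Otherwise $\eta<1/2$ and $m_k\le17\pi_k/16$. In this case we use
\[
 1-|p_k-p_0|\ge1-b(1-\tau_k)-(m_k-\tau_k)\ge\max\{\delta,\tau_k\}-(m_k-\tau_k).
\]
If $T_k\ge2\log(4/\delta)$, then $\pi_k\le\delta/4$ and $m_k\le\delta/2$, so the
right side is at least $m_k$. If $T_k<2\log(4/\delta)$, then $\alpha_j\le1/2$ and
\eqref{eq:small} give
\[
 \frac{\pi_k}{\tau_k}=\prod_{j<k}\Bigl(1+\frac{\theta\alpha_j}{1-\alpha_j}\Bigr)
 \le e^{2\theta T_k}\le e^{8c}\le\frac43.
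\]
Then $m_k\le3\tau_k/2$, and the right side is at least $\tau_k/2\ge m_k/3$. Either
way $1-|p_k-p_0|\ge m_k/3>0$, and Corollary~\ref{cr:dual} yields
\[
 \epsilon_k\le\frac{\theta m_k}{1-|p_k-p_0|}\le3\theta<\frac1{100}.
\]
Thus $\epsilon_k\le1/100$ in all cases. Consequently $1+\sigma_k\le M$, and
$x_{k+1}\in K$ by Proposition~\ref{pr:inv}. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, item i]
The values $g(x_k)$ need not decrease, so we add a multiple of the residual. Put
\[
 Y_k=\frac{M\theta|p_k|}{\delta},\qquad V_k=g(x_k)-g(x_*)+Y_k.
\]
By Lemma~\ref{lm:K}, $\epsilon_k\le Y_k$, and so $\epsilon_k^2\le Y_k/100$. From
\eqref{eq:desc}, \eqref{eq:rec} and $M^2c\le1/8$ we get
\[
 g(x_{k+1})-g(x_k)\le\alpha_k\Bigl(\epsilon_k^2-\frac{\sigma_k^2}4\Bigr),\qquad
 Y_{k+1}-Y_k\le\alpha_k\Bigl(\frac{\sigma_k^2}8-\frac{Y_k}2\Bigr).
\]
Adding these and using $\lambda(x_k)^2\le2\sigma_k^2+2\epsilon_k^2\le2\sigma_k^2+Y_k$,
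we obtain
\[
 V_k-V_{k+1}\ge\alpha_k\Bigl(\frac{\sigma_k^2}8+\frac{Y_k}4\Bigr)
 \ge\frac{\alpha_k}{16}\bigl(\lambda(x_k)^2+Y_k\bigr).
\]
If $\lambda(x_k)\le1/2$, then
$g(x_k)-g(x_*)\le\omega_*(\lambda(x_k))\le\lambda(x_k)^2$. Hence, for every $k$,
\begin{equation}\label{eq:V}
 V_{k+1}\le V_k-\frac{\eta}{16M}\min\Bigl\{\frac14,\,V_k\Bigr\}.
\end{equation}
Thus $V_k\to0$, and $x_k\to x_*$ by item 2 of Proposition~\ref{pr:std}.

To count the iterations, let $k_0=\lceil(2M/\eta)\log(1/\delta)\rceil$. By
Proposition~\ref{pr:ind}, $\pi_{k_0}\le\delta$ and $Y_{k_0}\le Mc+2M^4c\le1$. Also
$g(x_{k_0})\le g(x_0)+6$ and $g(x_0)-g(x_*)\le\omega_*(b)\le\log(1/\delta)$. So
$V_{k_0}\le7+\log(1/\delta)$. By \eqref{eq:V}, we have $V_k\le1/4$ after at most
$\lceil(64M/\eta)(7+\log(1/\delta))\rceil$ further steps. After another
$\lceil(16M/\eta)\log(1/\varepsilon)\rceil$ steps, $V_k\le\varepsilon$.
\end{proof}

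\section{Extremal cases}\label{sec:ex}

The first example is a linear function plus the logarithmic barrier of one linear
and one convex quadratic constraint. The function is fixed, and only the starting
point depends on $b$.

\begin{proposition}\label{pr:ex1}
Let $10^5\delta/\eta\le\theta<1$ and
\[
 g(v,w)=v+w-\log v-\log(w-v^2),\qquad x_0=(\delta,\,1+\delta^2).
\]
Then $\lambda(x_0)\le b$, and the minimizer has $v=1/2$. Some sequence satisfying
\eqref{eq:res} and \eqref{eq:step} has $v_k\le1/4$ for all $k$. The same holds if
the $\alpha_k$ are arbitrary numbers in $[2\eta/5,1]$, in particular for full
steps.
\end{proposition}
\begin{proof}
The function is self-concordant, as the sum of a linear function and standard
logarithmic barriers \cite{NN}. Put $s=w-v^2$ and $q=1-s$. In terms of the linear
forms $dv$ and $ds=dw-2v\,dv$,
\[
 g'=-\frac{1-v-2v^2}{v}\,dv-\frac qs\,ds,\qquad
 g''=\Bigl(\frac1{v^2}+\frac2s\Bigr)dv^2+\frac{ds^2}{s^2}.
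\]
So the minimizer has $v=1/2$ and $s=1$. Note that $\delta<10^{-5}$. At $x_0$ we
have $s=1$, and therefore
\[
 \lambda(x_0)=\frac{1-\delta-2\delta^2}{\sqrt{1+2\delta^2}}\le b,\qquad
 |dv|\le\delta,\qquad\norm{(0,1)}_{x_0}=1.
\]
The last equality shows that $|g'(x)|\ge q/s\ge q$ whenever $q\ge0$.

At the point $x=(v,w)$ define $S$ by
\[
 dv(S)=\pm\xi v,\qquad ds(S)=sq,\qquad\xi=\frac{1-v-2v^2}{1+2v^2/s},
\]
with the plus sign if $v\le1/8$ and the minus sign otherwise. The plus sign gives
the exact Newton direction. A step of length $\alpha$ leads to
\[
 v_+=v(1\pm\alpha\xi),\qquad q_+=q-\alpha q(1-q)+\alpha^2\xi^2v^2.
\]
We claim that the conditions
\begin{equation}\label{eq:ex1}
 0<v\le\frac14,\qquad0\le q\le\frac12,\qquad q\ge\frac{\eta}{40}(v^2-\delta^2),
\end{equation}
which hold at $x_0$, are preserved. They imply $1/2\le\xi<1$ and
$\norm S_x^2\le1+q^2\le5/4$. So the rule \eqref{eq:step} gives
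$\alpha\in[2\eta/5,1]$, and we use nothing else about $\alpha$.

The choice of sign gives $0<v_+\le1/4$. The map $q\mapsto q-\alpha q(1-q)$ is
nondecreasing on $[0,1/2]$, so $0\le q_+\le1/2-\alpha/4+\alpha^2/16\le1/2$.
Finally, $\alpha\xi^2\ge\eta/10$ and $v_+^2\le(1+3\alpha)v^2$, whence
\[
 q_+\ge(1-\alpha)\frac\eta{40}(v^2-\delta^2)+\frac{\alpha\eta}{10}v^2
 \ge\frac\eta{40}\bigl((1+3\alpha)v^2-\delta^2\bigr)
 \ge\frac\eta{40}(v_+^2-\delta^2).
\]
This proves the claim.

It remains to check \eqref{eq:res} when $v>1/8$. The residual is then
$-2v^{-1}(1-v-2v^2)\,dv$, whose norm is at most $16\delta$. On the other hand,
\eqref{eq:ex1} and $\delta\le1/16$ give
\[
 \theta|g'(x)|\ge\theta q\ge\frac{\theta\eta}{40}\Bigl(\frac1{64}-\frac1{256}\Bigr)
 >16\delta.\qedhere
\]
\end{proof}

The second example applies to arbitrarily short steps. Apart from a small shift,
the residual is orthogonal to the gradient, so the gradient turns as it shrinks.

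\begin{proposition}\label{pr:ex2}
Let $0<\theta<1$, $\eta\le\theta/2$, $\delta\le e^{-68/\theta}$ and
\begin{equation}\label{eq:ex2}
 g(v,w)=\delta v-\log v+\frac{w^2}{2},\qquad x_0=(1,0).
\end{equation}
Then $\lambda(x_0)=b$, and some sequence satisfying \eqref{eq:res} and
\eqref{eq:step} has $|g'(x_k)|\ge3\delta$ for all $k$.
\end{proposition}
\begin{proof}
This function is self-concordant on $\{v>0\}$, with $g'=(\delta-1/v,\,w)$ and
$g''=\operatorname{diag}(v^{-2},1)$. Hence $|\cdot|$ is the Euclidean norm and
$\lambda(x_0)=1-\delta$. Put $\kappa=\theta/2<1/2$. At $x=(v,w)$ with $w\ge0$, let
$m=vw$ and take
\[
 S=\bigl(v(1+\kappa m),\ \kappa/v-w\bigr),\qquad\text{so that}\qquad
 r=(\delta+\kappa w,\ \kappa/v).
\]
The step length satisfies $\alpha\le\kappa$ and
$\alpha(1+\kappa m)\le\alpha\norm S_x<1$. The next point is given by
\[
 v_+=v(1+\alpha+\alpha\kappa m),\qquad w_+=(1-\alpha)w+\alpha\kappa/v\ge0.
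\]
Therefore
\[
 m_+-m\ge\alpha\kappa-\alpha^2m+\alpha\kappa(1-\alpha)m^2
 \ge\alpha\kappa\Bigl(1-m+\frac{m^2}2\Bigr)\ge\frac{\alpha\kappa}{10}(1+m)^2,
\]
where the last inequality is equivalent to $(2m-3)^2\ge0$. Since
$\alpha\kappa(1+m)<1$, it follows that
\[
 \frac1{1+m}-\frac1{1+m_+}\ge\frac{\alpha\kappa}{10+\alpha\kappa(1+m)}
 \ge\frac{\alpha\kappa}{11}.
\]
Summing along the sequence that starts at $x_0$ gives
$\sum_k\alpha_k\le11/\kappa$.

Next, $1/v_+\ge(1-\alpha)/v-\alpha\kappa w$ and $\alpha\le1/2$, so
\[
 w_++\frac1{v_+}\ge\Bigl(1-\frac{3\alpha}2\Bigr)\Bigl(w+\frac1v\Bigr)
 \ge e^{-3\alpha}\Bigl(w+\frac1v\Bigr).
\]
Hence $\rho:=(w^2+v^{-2})^{1/2}\ge e^{-33/\kappa}/\sqrt2$ at every iterate. Using
$\delta\le e^{-34/\kappa}$ and $\kappa e^{1/\kappa}\ge e^2/2$, we obtain
$\kappa\rho\ge2\delta$. Consequently $|g'(x)|\ge\rho-\delta\ge3\delta$ and
\[
 |r|\le\delta+\kappa\rho\le2\kappa\rho-\delta\le\theta(\rho-\delta)\le\theta|g'(x)|,
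\]
so every step satisfies \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, item ii]
If $\theta\ge10^5\delta/\eta$, apply Proposition~\ref{pr:ex1}. Otherwise
$\eta<10^5\delta/\theta$, and the hypothesis gives $\theta\log(e/\delta)\ge10^5$.
Then $\delta\le e^{-68/\theta}\le e^{-66}\theta^2$, so
$\eta<10^5e^{-66}\theta<\theta/2$. Now apply Proposition~\ref{pr:ex2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:Q}]
Choose coordinates in which $g''(x_0)=I$, and let $H=g''(x_*)$ and
$d_k=\norm{x_k-x_*}_{x_0}$. By Corollary~\ref{cr:dual}, the eigenvalues of $H$ lie
in $[\delta^2,100]$. Since $g'(x_k)=H(x_k-x_*)+o(d_k)$, condition \eqref{eq:res}
gives $|r_k|\le100\,\theta d_k+o(d_k)$, $S_k=O(d_k)$ and $\alpha_k\to1$. Therefore
\[
 x_{k+1}-x_*=H^{-1}r_k+o(d_k),
\]
which proves the upper bound.

For the example, take $g$ and $x_0$ as in \eqref{eq:ex2}, so that
$x_*=(1/\delta,0)$ and $H=\operatorname{diag}(\delta^2,1)$. Exact damped steps
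converge to $x_*$ by Theorem~\ref{th:main}. They do not reach it, because
$\xi=1-\delta v>0$ implies $\delta v_+=(1-\xi)(1+\xi/(1+\xi))<1$. So we can arrive
at a point $x$ for which $d=\norm{x-x_*}_{x_0}$ is positive and as small as we
like. From there we take two steps. The implied constants below depend only on
$\delta$ and $\theta$.

Let $x'=(1/\delta,\,d^2)$. The direction $S=(x'-x)/(1-\norm{x'-x}_x)$ leads from
$x$ to $x'$. Its residual is $O(d^2)$, while $|g'(x)|\ge\delta^2d/2$ for small $d$,
so it satisfies \eqref{eq:res}. At $x'$ we have $g'(x')=(0,d^2)$ and $g''(x')=H$.
The direction $S=(\theta d^2/\delta^2,\,-d^2)$ has residual $(\theta d^2,0)$, so it
also satisfies \eqref{eq:res}. It leads to a point $x''\ne x_*$ with
\[
 \norm{x''-x_*}_{x_0}=O(d^2),\qquad
 \frac{\norm{x''-x_*}_{x_0}}{\norm{x'-x_*}_{x_0}}
 \ge\frac{\theta}{\delta^2}\bigl(1-O(d^2)\bigr).
\]
Repeating these two steps gives a sequence that converges to $x_*$ with
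$Q\ge\theta/\delta^2$.
\end{proof}

\begin{remark}\label{rm:cycle}
An elementary example shows that item i of Theorem~\ref{th:main} fails for full
steps, even with $\theta=0$. Let $s>0$ be a $C^1$ function on $\R$ with $|s'|\le1$
and $s(0)=1$. Define $g$ by $g''=s^{-2}$ and $g'(0)=-b$, where $b=0.95$. Then $g$
is self-concordant and $\lambda(0)=b$. Newton's method maps $0$ to $b$, and $b$ to
$b-J(s)$, where
\[
 J(s)=s(b)^2\Bigl(\int_0^bs^{-2}-b\Bigr).
\]
For $s(t)=2/5+|t-3/5|$ we find $J(s)=0.965625>b$, and the inequality persists after
a slight rounding of the corner. For $s\equiv1$ we have $J(s)=0$. Some convex
combination of these two functions has $J(s)=b$, and Newton's method then
alternates between $0$ and $b$.
\end{remark}

\end{document}
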